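# STRONG CONVERGENCE BY AVERAGING FOR TIKHONOV-LIKE DYNAMICAL EQUILIBRIUM SYSTEMS: THE 3-MONOTONE AND BOUNDED VARIATION CASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Tikhonov-like dynamical equilibrium problem
$$
\langle \dot u(t)+\varepsilon(t)u(t),\,y-u(t)\rangle+F(u(t),y)\ge 0\qquad\forall y\in K,
$$
on a closed convex subset $K$ of a Hilbert space. The bifunction $F$ is monotone, satisfies the usual convexity and semicontinuity conditions, and has an equilibrium point. The control $\varepsilon$ is positive and locally integrable, tends to $0$, and has infinite integral. Balhag, Chbani and Riahi proved that the trajectories converge strongly to the equilibrium point of least norm if $F$ is 3-monotone, and also if $\int_0^{+\infty}|\dot\varepsilon(t)|\,dt<+\infty$. We give one short proof of both statements, by averaging a single differential inequality. It needs no Tikhonov approximation curve, no resolvent and no estimate of the velocity. The same inequality allows 3-monotonicity to be weakened to demipositivity, and its discrete form applies to the Prox-Tikhonov algorithm.

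*2020 Mathematics Subject Classification.* Primary: 37N40, 47H05, 49J40, 90C33.

*Key words and phrases.* Monotone bifunction, Tikhonov regularization, least norm solution, weighted average, demipositive bifunction, proximal algorithm.

## 1. Introduction

In all that follows, $\mathcal H$ denotes a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $K\subset\mathcal H$ is nonempty, closed and convex. To a bifunction $F:K\times K\to\mathbb R$, Blum and Oettli [5] attach the equilibrium problem
$$
\text{find }\bar x\in K\text{ such that }F(\bar x,y)\ge0\quad\forall y\in K. \tag{EP}
$$
We assume that $F$ satisfies the standard conditions $(H_1)$–$(H_4)$ listed in Section 2 and that the solution set $S_F$ of (EP) is nonempty. Its element of least norm is denoted by $x^*$.

In order to select $x^*$, Balhag, Chbani and Riahi [4] studied the system
$$
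\langle \dot u(t)+\varepsilon(t)u(t),\,y-u(t)\rangle+F(u(t),y)\ge 0\quad\forall y\in K. \tag{$DEP_{\varepsilon(\cdot)}$}
$$
A *solution* is a function $u:[0,+\infty[\,\to K$ which is absolutely continuous on bounded intervals and satisfies this inequality for a.e. $t\ge0$. We call $\varepsilon:[0,+\infty[\,\to\,]0,+\infty[$ a *slow control* if it is locally integrable and
$$
\lim_{t\to+\infty}\varepsilon(t)=0,\qquad \int_0^{+\infty}\varepsilon(t)\,dt=+\infty .
$$
The central convergence result of [4] is formed by its Theorems 5.10 and 5.15. For a slow control, $u(t)$ converges strongly to $x^*$ if $\int_0^{+\infty}|\dot\varepsilon(t)|\,dt<+\infty$, or if $F$ is *3-monotone*, that is,
$$
F(x,y)+F(y,z)+F(z,x)\le0\quad\forall x,y,z\in K.
$$
Our purpose is to give a simpler proof of this result. The existence of solutions and the case of an integrable control, also treated in [4], are separate questions which we do not revisit.

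For the inclusion $-\dot u\in Au+\varepsilon(t)u$, with $A$ maximal monotone, strong convergence under a nonincreasing slow control goes back to Browder [9] and Reich [13]. Cominetti, Peypouquet and Sorin [11] proved it for any slow control when $A$ is a subdifferential, and for slow controls of bounded variation in general. They also showed that it can fail without bounded variation.

The authors of [4] adapt the two arguments of [11]. In the 3-monotone case, the trajectory is compared with the Tikhonov approximation curve, whose existence (by the KKM–Fan lemma) and convergence have to be established first. In the bounded variation case, $u(t+h)$ is compared with $u(t)$, and Gronwall's lemma is applied to obtain $\dot u(t)\to0$. This locates the weak cluster points of $u$, and a second lemma of Gronwall type concludes. The shortest version of the latter argument that we know is due to Boţ and Nguyen [7], who treat continuous operators and differentiate the equation; see also [6] for flows of probability measures. Wittmann's proof [14] for the Halpern iteration follows the same plan.

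Our observation is that neither the velocity nor the weak cluster points of the trajectory need to be studied. Set $w(t)=\exp\int_0^t\varepsilon(s)\,ds$, and let $v(T)$ be the average of $u$ on $[0,T]$ with weight $\dot w$. Testing the system at $x^*$ gives
$$
\|u(T)-x^*\|^2\le\|x^*\|^2-\|v(T)\|^2+o(1).
$$
It is therefore enough to know that the weak cluster points of the *averages* solve (EP). This reduces to bounding one integral of the form $\int\varepsilon\,dG$. If $F$ is 3-monotone, then $G$ can be taken nondecreasing; if $\varepsilon$ has bounded variation, we integrate by parts. Unlike [7], this approach gives no decay rate for the velocity.

The ingredients are classical. The integrating factor $w$ and the test at $x^*$ are used in [11, 7]. Locating the weak cluster points of averages by monotonicity is the method of Baillon and Brézis [3], and averaging weights of small variation appear in Brézis and Browder [8]. This method is applied to integrable controls in [4, Theorem 5.4], and to multiscale systems in [2, 1] under an additional integral condition. We have not seen it used to prove the strong convergence theorem above.

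Section 2 contains an elementary lemma on (EP). In Section 3 we prove the convergence result (Theorem 3.2), and then extend it to demipositive bifunctions with any slow control (Proposition 1). In Section 4 we carry the proof over to the Prox-Tikhonov algorithm.

## 2. Equilibrium points of monotone bifunctions

The following conditions, together with $S_F\neq\emptyset$, are in force throughout:

- $(H_1)$ $F(x,x)=0$ for all $x\in K$;
- $(H_2)$ $F(x,y)+F(y,x)\le0$ for all $x,y\in K$;
- $(H_3)$ for every $y\in K$, $F(\cdot,y)$ is upper semicontinuous on the line segments of $K$;
- $(H_4)$ for every $x\in K$, $F(x,\cdot)$ is convex and lower semicontinuous.

Part (i) of the next lemma is Minty's lemma [12, 5]. We include its proof for completeness.

**Lemma 2.1.**

(i) *We have $S_F=\{x\in K: F(y,x)\le0\ \ \forall y\in K\}$. In particular, $S_F$ is closed and convex, and $x^*$ is well defined.*

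(ii) *If $\{v_n\}\subset K$ satisfies $\limsup_n F(y,v_n)\le0$ for every $y\in K$, then $\liminf_n\|v_n\|\ge\|x^*\|$.*

*Proof.* (i) The inclusion $\subset$ follows from $(H_2)$. Conversely, let $x$ belong to the right-hand side, let $y\in K$, and put $y_\tau=(1-\tau)x+\tau y$ for $0<\tau<1$. Then
$$
0=F(y_\tau,y_\tau)\le(1-\tau)F(y_\tau,x)+\tau F(y_\tau,y)\le\tau F(y_\tau,y).
$$
Dividing by $\tau$ and letting $\tau\to0$, we get $F(x,y)\ge0$ from $(H_3)$.

(ii) Otherwise, a subsequence converges weakly to some $x\in K$ with $\|x\|<\|x^*\|$. By $(H_4)$, each $F(y,\cdot)$ is weakly lower semicontinuous, so $F(y,x)\le0$ for all $y\in K$. Hence $x\in S_F$, contrary to the definition of $x^*$. $\square$

We also use Jensen's inequality. If $\mu$ is a probability measure on $[0,T]$, $u:[0,T]\to K$ is continuous, and $f:K\to\mathbb R$ is convex and lower semicontinuous, then $\int u\,d\mu\in K$ and $f(\int u\,d\mu)\le\int f(u)\,d\mu$.

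## 3. Asymptotic behavior of solutions

Let $\varepsilon$ be a slow control and let $u$ be a solution of $(DEP_{\varepsilon(\cdot)})$. Since $\varepsilon(t)\to0$, we may shift the origin of time and assume that $\varepsilon$ is bounded. For $y\in K$, set
$$
w(t)=\exp\int_0^t\varepsilon(s)\,ds,\qquad G_y(t)=w(t)\big(\|y\|^2-\|u(t)-y\|^2\big).
$$
These functions are locally absolutely continuous, $\dot w=\varepsilon w$, and $w$ increases from $1$ to $+\infty$.

**Lemma 3.1.**

(i) *For every $y\in K$, we have almost everywhere*
$$
\dot G_y\ \ge\ \dot w\,\|u\|^2-2w\,F(u,y). \tag{1}
$$

(ii) *If $z\in S_F$, or if $z\in K$ and $\varepsilon$ has bounded variation on $[0,+\infty[$, then*
$$
\limsup_{T\to+\infty}\frac1{w(T)}\int_0^T\varepsilon\,\dot G_z\,dt\le0. \tag{2}
$$

*Proof.* (i) Since $\|y\|^2-\|u-y\|^2=\|u\|^2+2\langle u,y-u\rangle$, we have
$$
\dot G_y=\dot w\,\|u\|^2+2w\,\langle\dot u+\varepsilon u,\,y-u\rangle,
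$$
and (1) follows from $(DEP_{\varepsilon(\cdot)})$.

(ii) For $z\in S_F$ we have $F(u,z)\le0$, so $G_z$ is nondecreasing by (1). In particular, $\|u(t)-x^*\|^2\le\|x^*\|^2+|G_{x^*}(0)|$. Thus $u$ is bounded, and for each $z\in K$ there is a constant $C$ such that $|G_z|\le Cw$.

Let $0\le s\le T$ and $\bar\varepsilon(s)=\sup_{t\ge s}\varepsilon(t)$. If $z\in S_F$, then $\dot G_z\ge0$, so
$$
\int_s^T\varepsilon\,\dot G_z\,dt\le\bar\varepsilon(s)\big(G_z(T)-G_z(s)\big)\le 2C\,\bar\varepsilon(s)\,w(T).
$$
If $\varepsilon$ has bounded variation, an integration by parts gives
$$
\int_s^T\varepsilon\,\dot G_z\,dt=\big[\varepsilon G_z\big]_s^T-\int_s^TG_z\,d\varepsilon\le C\Big(2\bar\varepsilon(s)+\operatorname{Var}_{[s,+\infty[}\varepsilon\Big)w(T). \tag{3}
$$
The integral over $[0,s]$ does not depend on $T$. In either case, dividing by $w(T)$ and letting first $T\to+\infty$ and then $s\to+\infty$, we obtain (2). $\square$

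**Theorem 3.2.** *Suppose that $F$ satisfies $(H_1)$–$(H_4)$, that $S_F\ne\emptyset$, and that $\varepsilon$ is a slow control. Assume one of the following conditions:*

(a) *$F$ is 3-monotone;*

(b) *$\varepsilon$ has bounded variation on $[0,+\infty[$, as is the case when $\varepsilon$ is locally absolutely continuous and $\int_0^{+\infty}|\dot\varepsilon(t)|\,dt<+\infty$.*

*Then every solution $u(t)$ of $(DEP_{\varepsilon(\cdot)})$ converges strongly to $x^*$ as $t\to+\infty$.*

*Proof.* For $T>0$, consider the average
$$
v(T)=\frac1{w(T)-1}\int_0^T\dot w\,u\,dt\ \in K.
$$

**Step 1.** *We have $\liminf_{T\to+\infty}\|v(T)\|\ge\|x^*\|$.*

Fix $y\in K$. Take $z=x^*$ in case (a) and $z=y$ in case (b). Then (2) holds, and
$$
F(y,x)\le-F(x,z)\quad\forall x\in K. \tag{4}
$$
Indeed, in case (b) this is $(H_2)$, and in case (a) it follows from $F(y,x)+F(x,x^*)\le-F(x^*,y)\le0$. By (4) and (1),
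$$
2\dot w\,F(y,u)\le-2\varepsilon w\,F(u,z)\le\varepsilon\,\dot G_z .
$$
Jensen's inequality now yields
$$
F(y,v(T))\le\frac1{2(w(T)-1)}\int_0^T\varepsilon\,\dot G_z\,dt .
$$
By (2), $\limsup_{T\to+\infty}F(y,v(T))\le0$. Since $y$ is arbitrary, Lemma 2.1 (ii) proves the claim.

**Step 2.** *Strong convergence.*

For $y=x^*$, inequality (1) gives $\dot G_{x^*}\ge\dot w\|u\|^2$. Integrating and using the convexity of $\|\cdot\|^2$, we get
$$
G_{x^*}(T)\ge G_{x^*}(0)+(w(T)-1)\|v(T)\|^2 .
$$
After division by $w(T)$, this reads
$$
\|u(T)-x^*\|^2\le\|x^*\|^2-\Big(1-\frac1{w(T)}\Big)\|v(T)\|^2-\frac{G_{x^*}(0)}{w(T)} .
$$
By Step 1, the upper limit of the right-hand side is at most $0$. $\square$

Cases (a) and (b) contain Theorems 5.10 and 5.15 of [4], respectively, so the announced proof is complete. The rest of the paper consists of complements.

**Remark 1.** Condition (b) may be replaced by the assumption that $\varepsilon$ is locally absolutely continuous and $\dot\varepsilon/\varepsilon\to0$, which is the second condition in [7, Theorem 2.7]. Indeed, if $|\dot\varepsilon|\le\theta\varepsilon$ a.e. on $[s,+\infty[$, the last integral in (3) is bounded in absolute value by $C\theta\int_s^T\dot w\,dt\le C\theta\,w(T)$. Hence (2) still holds for every $z\in K$.

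**Remark 2.** The proof of case (b) also gives the bounded variation theorem of [11]. Let $A$ be maximal monotone with $A^{-1}(0)\neq\emptyset$, and let $-\dot u\in Au+\varepsilon u$. For $b\in Ay$, the monotonicity of $A$ gives
$$
\dot G_y\ge\dot w\|u\|^2+2w\langle b,u-y\rangle
$$
in place of (1). One then argues with $\langle b,x-y\rangle$ instead of $F(y,x)$, and the maximality of $A$ replaces Lemma 2.1 (i).

### 3.1. Case of demipositive bifunctions

Following Bruck [10] and [4, Definition 5.5], we call $F$ *demipositive* if there is a point $z\in S_F$ with this property: whenever $\{x_n\}\subset K$ converges weakly to $x$ and $F(x_n,z)\to0$, the limit $x$ belongs to $S_F$. By (4) and Lemma 2.1 (i), a 3-monotone bifunction is demipositive with $z=x^*$. In [4], demipositivity is used for integrable controls only. Lemma 3.1 shows that it suffices for slow controls as well.

**Proposition 1.** *Suppose that $F$ satisfies $(H_1)$–$(H_4)$ and is demipositive, and that $\varepsilon$ is a slow control. Then every solution of $(DEP_{\varepsilon(\cdot)})$ converges strongly to $x^*$.*

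*Proof.* Let $z$ be as in the definition, so that $F(\cdot,z)\le0$, and fix $\delta>0$. The set $\{x\in K:\|x\|^2\le\|x^*\|^2-\delta\}$ is weakly sequentially compact and does not meet $S_F$. By demipositivity, there is $\eta>0$ such that $F(\cdot,z)\le-\eta$ on this set. With $c=\|x^*\|^2/\eta$, it follows that
$$
\|x\|^2\ge\|x^*\|^2-\delta+c\,F(x,z)\quad\forall x\in K.
$$
Using (1) at $x^*$ and at $z$, we deduce
$$
\dot G_{x^*}\ge\dot w\|u\|^2\ge\big(\|x^*\|^2-\delta\big)\dot w-\tfrac c2\,\varepsilon\,\dot G_z .
$$
Integrate over $[0,T]$, divide by $w(T)$ and apply (2). This gives $\limsup_{T\to+\infty}\|u(T)-x^*\|^2\le\delta$, and $\delta$ is arbitrary. $\square$

## 4. Strong convergence of the Prox-Tikhonov algorithm

Let $\{\lambda_n\}$ and $\{\varepsilon_n\}$ be positive sequences. The implicit discretization of $(DEP_{\varepsilon(\cdot)})$ studied in [4, Section 7] generates points $x_n\in K$ such that
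$$
\langle x_{n+1}-x_n+\lambda_n\varepsilon_nx_{n+1},\,y-x_{n+1}\rangle+\lambda_nF(x_{n+1},y)\ge0\quad\forall y\in K. \tag{ProxPA}
$$

**Theorem 4.1.** *Suppose that $F$ satisfies $(H_1)$–$(H_4)$, that $S_F\ne\emptyset$, that $\varepsilon_n\to0$, and that $\sum_n\lambda_n\varepsilon_n=+\infty$. Assume one of the following conditions:*

(a) *$F$ is 3-monotone;*

(b) *$\sum_n|\varepsilon_{n+1}-\varepsilon_n|<+\infty$;*

(c) *$\theta_n:=|\varepsilon_{n+1}-\varepsilon_n|\big(1+\frac1{\lambda_n\varepsilon_n}\big)\to0$.*

*Then every sequence $\{x_n\}\subset K$ satisfying (ProxPA) converges strongly to $x^*$.*

*Proof.* Set $w_0=1$ and $w_{n+1}=(1+\lambda_n\varepsilon_n)w_n$, so that $w_n$ increases to $+\infty$. For $y\in K$, put $g_n=\|y\|^2-\|x_n-y\|^2$ and $G^y_n=w_ng_n$. We have
$$
g_{n+1}=\|x_{n+1}\|^2+2\langle x_{n+1},y-x_{n+1}\rangle,\qquad g_{n+1}-g_n\ge2\langle x_{n+1}-x_n,y-x_{n+1}\rangle .
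$$
Since $G^y_{n+1}-G^y_n=w_n(\lambda_n\varepsilon_ng_{n+1}+g_{n+1}-g_n)$, (ProxPA) gives
$$
G^y_{n+1}-G^y_n\ge(w_{n+1}-w_n)\|x_{n+1}\|^2-2\lambda_nw_nF(x_{n+1},y). \tag{5}
$$
As in Lemma 3.1, $G_n^{x^*}$ is nondecreasing and $\{x_n\}$ is bounded.

Fix $y\in K$. Take $z=x^*$ in case (a) and $z=y$ in the other two cases, so that (4) holds, and choose $C$ with $|G^z_n|\le Cw_n$. For $m<N$, put
$$
R_{m,N}=\sum_{n=m}^{N-1}\varepsilon_n\big(G^z_{n+1}-G^z_n\big).
$$
In case (a), $R_{m,N}\le2Cw_N\sup_{n\ge m}\varepsilon_n$. In the other cases, summation by parts gives
$$
R_{m,N}\le2Cw_N\sup_{n\ge m}\varepsilon_n+C\sum_{n=m}^{N-1}w_{n+1}|\varepsilon_{n+1}-\varepsilon_n| .
$$
In case (b), the last sum is at most $w_N\sum_{n\ge m}|\varepsilon_{n+1}-\varepsilon_n|$. In case (c), it equals $\sum_{n=m}^{N-1}\theta_n(w_{n+1}-w_n)$, which is at most $w_N\sup_{n\ge m}\theta_n$. Thus $\limsup_N R_{0,N}/w_N\le0$ in all three cases.

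Now let $v_N=\frac1{w_N-1}\sum_{n=0}^{N-1}(w_{n+1}-w_n)x_{n+1}$. By $(H_4)$, (4) and (5),
$$
F(y,v_N)\le\frac{R_{0,N}}{2(w_N-1)},
$$
so Lemma 2.1 (ii) gives $\liminf_N\|v_N\|\ge\|x^*\|$. Finally, summing (5) for $y=x^*$, we obtain $G_N^{x^*}\ge G_0^{x^*}+(w_N-1)\|v_N\|^2$, and we conclude as in Step 2 of Theorem 3.2. $\square$

**Remark 3.** Case (a) is [4, Theorem 7.2]. Theorem 7.3 of [4] requires $\theta_n/\varepsilon_{n+1}\to0$, which is stronger than (c). For instance, the choice $\lambda_n=1$, $\varepsilon_n=1/(n+1)$ satisfies (b) and (c), but not that requirement.
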